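# Anomaly Detection under a One-Sided Hessian Bound: Minimax Power and the Limits of Nearest Neighbor Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Saligrama showed that nearest neighbor scores approach the most powerful anomaly detector when the nominal density is bounded below and its Hessian is bounded above. We determine how fast any detector can approach it under these two conditions. In dimension $d\ge2$, with margin exponent $\gamma\in(0,1]$, the minimax loss of power is of order $n^{-2(1+\gamma)/(d+4+(2\gamma-1)_+)}$, except at $\gamma=1/2$, where it is of order $(\log n/n)^{3/(d+4)}$. Nearest neighbor scores cannot beat $n^{-2(1+\gamma)/(d+4+d\gamma)}$, even when tuned by an oracle. The minimax rate is attained, with finite-sample false alarm control, by a score that selects an ellipsoidal neighborhood at each point. The main tool is a geometric inequality that limits the volume on which a semiconcave function can bend sharply near one of its level sets.

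## 1 Introduction

An anomaly detector uses nominal samples to decide whether a new point is nominal. If anomalies are uniformly distributed, the most powerful detector at false alarm level $\alpha$ accepts a level set of the nominal density $f$. A detector trained on $n$ samples loses some of this power, and we ask how much it must lose.

Zhao and Saligrama [1] rank the test point among the training points by its $K$-th nearest neighbor distance (K-LPE) or by its number of $\epsilon$-neighbors ($\epsilon$-LPE). They prove consistency assuming $f\ge\beta$ and $\nabla^2f\preceq\lambda I$. The second condition, semiconcavity, is unusual in this literature because it permits arbitrarily sharp ridges. The Taylor step in their Lemma 3 bounds the absolute bias of a ball average, which also requires a lower bound on the Hessian. For a fixed smooth density this affects only a constant. Uniformly over their class, we show that it changes both the best rate and the kind of neighborhood that attains it.

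Rates for level sets are usually stated under Polonik's margin condition [2], with an exponent $\gamma$. For densities of two-sided Hölder smoothness 2, Rigollet and Vert [3] obtain the rate $n^{-2(1+\gamma)/(d+4)}$. Lei, Robins and Wasserman [4] calibrate density level sets by ranks, and Ohn [5] gives a minimax theory for such sets with covariates. Tsybakov [6], Mammen and Tsybakov [7], and Scott and Nowak [8] restrict the level set instead of the density. At $\gamma=1$ our exponent $4/(d+5)$ equals that of [6, 7] for twice differentiable boundaries. Our level sets, however, have no uniform curvature bound and may have many components. Later analyses of nearest neighbor detectors include [9, 10]. We know of no earlier minimax rate for this problem under semiconcavity.

Several ideas are borrowed. Fixed-bandwidth smoothing is known to be suboptimal under inhomogeneous smoothness [11]. Cai, Low and Xia [12] bound a univariate convex function on both sides by extrapolating between dyadic scales, and we extend this device to ellipsoids. The duality between the size of a neighborhood and the size of its set of slopes comes from Monge–Ampère theory [13] and polytope approximation [14]. Submodularity of Minkowski-type perimeters is used in [15].

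Our contributions are as follows. (1) We find the minimax rate up to constants for every possible $\gamma$. Dropping the lower Hessian bound costs nothing for $\gamma<1/2$, a logarithmic factor at $\gamma=1/2$, and a power of $n$ beyond. (2) We show that K-LPE and $\epsilon$-LPE are polynomially suboptimal for every $\gamma$. In the regular case $\gamma=1$ they need order $\rho^{-(d+2)/2}$ samples to reach risk $\rho$, whereas $\rho^{-(d+5)/4}$ are necessary and sufficient. (3) We show that locally chosen Mahalanobis distances, mentioned but not analyzed in [1], close the gap.

## 2 Anomaly Detection Algorithm: Score Functions Based on Ellipsoids

The data lie in $\mathbb T=\mathbb R^d/\mathbb Z^d$, the unit cube with opposite faces identified, and $d\ge2$. Thus none of our lower bounds is caused by boundary bias. We write $|G|$ for volume and $\operatorname{avg}_G$ for the average over $G$. Ellipsoids are closed and centered at the origin. Split the training set into parts $S_1,S_2$ of size $m=\lfloor n/2\rfloor$.

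Among ellipsoids with the volume $\omega_d$ of the unit ball, fix a maximal family $\mathcal N$ that contains the unit ball and in which no two members satisfy both $E\subset2E'$ and $E'\subset2E$. For $j\ge2$, let $\mathcal B_j$ consist of those ellipsoids $2^{-j}E$, $E\in\mathcal N$, that lie in $\{|y|\le1/4\}$. Their volume is $v_j=2^{-jd}\omega_d$. Put $\sigma_j=(mv_j)^{-1/2}$, and let $j^*$ be the largest $j$ with $mv_j\ge1$. Define

$$
\hat L_B(x)=\frac{\#(S_1\cap(x+B))}{m|B|}-\lambda\operatorname{avg}_B|y|^2,\qquad \hat M_j(x)=\max_{B\in\mathcal B_j}\hat L_B(x).
$$

Given an accuracy $\delta\in(0,1/2]$, set

$$
\hat U_j=\max\{\hat M_{j+1},\,2\hat M_{j+1}-\hat M_j\},\qquad \tilde f=\min_{2\le j\le j^*}\big(\hat U_j+\sigma_j^2/\delta\big).\tag{1}
$$

Obtain $\hat f(x)$ by clipping $\tilde f(x)$ to $[0,\bar f]$, where $\bar f=1+\lambda d$, and adding $\delta x_1$, where $x_1\in[0,1)$ is the first coordinate. Since $\tilde f$ takes finitely many values, the added term makes ties null. The score is

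$$
\text{E-LPE:}\qquad \hat p(\eta)=\frac{1+\#\{x\in S_2:\hat f(x)\le\hat f(\eta)\}}{m+1}.\tag{2}
$$

**(1) Inputs:** the level $\alpha$, the Hessian bound $\lambda$ and the accuracy $\delta$.

**(2) Score:** evaluate $\hat f$ on $S_2$ and at the test point $\eta$, and compute (2).

**(3) Decision:** report an anomaly when $\hat p(\eta)\le\alpha$.

**Computational Complexity:** By (N2) below, $O(n^{d^2})$ ellipsoids are examined per point. The cost is polynomial for fixed $d$. The algorithm is meant to establish the statistical limit, and we do not claim that it is practical for large $d$.

**Remark:** Semiconcavity makes every $\hat L_B$ biased downward, so maximizing over $B$ seeks the least biased shape. The extrapolation in $\hat U_j$ reverses the sign of the bias, so minimizing over $j$ seeks the best size.

## 3 Theory: Minimax Power

Fix $\lambda>0$ and $\alpha,\beta\in(0,1)$. Let $\mathcal F$ be the set of $C^2$ densities on $\mathbb T$ with $f\ge\beta$ and $\nabla^2f\preceq\lambda I$, and let $P$ be the law with density $f$. Viewed as periodic functions, these densities satisfy

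$$
f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\tfrac\lambda2|y|^2.\tag{3}
$$

On each circle in direction $i$, $\partial_if$ has a zero and has derivative at most $\lambda$. Hence $|\partial_if|\le\lambda$ and $f\le\bar f$.

**Definition 1.** For $0<\gamma\le1$, the class $\mathcal F_\gamma$ consists of the $f\in\mathcal F$ having a level $t$ with
$$
P(f<t)=\alpha,\qquad |\{|f-t|\le u\}|\le C_0u^\gamma\quad\text{for all }u>0.
$$

The isoperimetric step in Lemma 7 shows that the class would be empty for $\gamma>1$. We take $C_0$ sufficiently large in terms of $d,\lambda,\alpha,\beta,\gamma$. Constants $c,C$ depend only on these six parameters, and $n$ is sufficiently large.

The most powerful detector accepts $A=\{f\ge t\}$. A learned acceptance region $\hat A$ has false alarm probability $\mathbb EP(\hat A^c)$ and misses a uniform anomaly with probability $\mathbb E|\hat A|$. Its risk is

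$$
\mathcal R(\hat A,f)=\big(\mathbb E|\hat A|-|A|\big)_++\big(\mathbb EP(\hat A^c)-\alpha\big)_+ .
$$

For every measurable $G$,

$$
\mathcal L(G):=\int_{G\triangle A}|f-t|=t(|G|-|A|)+P(G^c)-\alpha,\tag{4}
$$

so $\mathcal R(\hat A,f)\ge\mathbb E\mathcal L(\hat A)/\bar f$. Define

| | $\gamma<1/2$ | $\gamma=1/2$ | $\gamma>1/2$ |
|---|---|---|---|
| $\Pi(\delta)$ | $\delta^{\gamma-1/2}$ | $\log(1/\delta)$ | $1$ |
| $\delta_n$ | $n^{-2/(d+4)}$ | $(\log n/n)^{2/(d+4)}$ | $n^{-2/(d+3+2\gamma)}$ |

In all three cases,

$$
n\,\delta_n^{\gamma+(d+3)/2}\asymp\Pi(\delta_n).\tag{5}
$$

**Theorem 1.** *With the infimum taken over all detectors,*
$$
\inf_{\hat A}\sup_{f\in\mathcal F_\gamma}\mathcal R(\hat A,f)\asymp\delta_n^{1+\gamma}.
$$
*E-LPE with $\delta=\delta_n$ attains this rate and has false alarm probability at most $\alpha$.*

Let $A_{r,K}$ be the set of points having at least $K$ training points within distance $r$. K-LPE accepts such a set with a data-dependent $r$, and $\epsilon$-LPE accepts one with a data-dependent $K$.

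**Theorem 2.** *There are $r_0,c>0$ and densities $f_n\in\mathcal F_\gamma$ such that, with probability tending to one under $f_n$,*
$$
\inf_{0<r\le r_0,\;K}\mathcal L(A_{r,K})\ge c\,n^{-2(1+\gamma)/(d+4+d\gamma)}.
$$
*Hence $\epsilon$-LPE with $\epsilon\le r_0$ and K-LPE with $K\le cn$ have risk at least of this order, even if the parameter is chosen knowing both the data and $f_n$. A sample-split $\epsilon$-LPE attains this order uniformly on $\mathcal F_\gamma$.*

The lower bounds are proved in Section 4. The upper bound in Theorem 1 has three steps:

- Most points near the level $t$ have a large ellipsoidal neighborhood of small bias (Lemmas 3–5).
- At each point, $\hat f$ performs as well as the best penalized ellipsoid (Lemma 6).
- Ranking converts these error bounds into a risk bound (Lemma 7).

We use John's theorem: a convex body lies between a translated ellipsoid and its concentric dilate by $d$, and no translation is needed if the body is symmetric. We also use $|E||E^\circ|=\omega_d^2$ for an ellipsoid and its polar. Put

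$$
J(u)=\int_{\mathbb T}(|f-t|+u)^{-1/2}.
$$

Summing the margin condition over dyadic ranges of $|f-t|$ gives $J(\delta)\le C\Pi(\delta)$ on $\mathcal F_\gamma$. This integral is the source of the transition at $\gamma=1/2$.

**Lemma 3 (Tubes).** *Let $f\in\mathcal F$, $t'\le\max f$, $O=\{f<t'\}$ and $s>0$. Then*
$$
|\{z\in O:\operatorname{dist}(z,O^c)\le s\}|\le\int_O\min\{1,\,Cs(t'-f)^{-1/2}\}.
$$

*Proof.* Complete the square in (3). Each $z\in O$ then lies in an open ball of radius at least $\sqrt{2(t'-f(z))/\lambda}$ on which $f<t'$. Passing to a sub-ball, we may take the radius to be $R(z)=c\sqrt{t'-f(z)}\le1/4$.

For open $G$, let $G^-$ be the set of points whose closed $s$-ball lies in $G$. For an open ball $B$ of radius $R\le1/4$, put $\theta_B=(1-s/R)_+^d$, so that $|B^-|=\theta_B|B|$. If $G\subset B$ and $G^-\neq\emptyset$, the Brunn–Minkowski inequality gives $|G|^{1/d}\ge|G^-|^{1/d}+(s/R)|B|^{1/d}$. Hence $|G^-|\le\theta_B|G|$ whenever $G\subset B$.

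For arbitrary open $G$ we have $(G\cup B)^-\supset G^-\cup B^-$ and $G^-\cap B^-=(G\cap B)^-$. Therefore
$$
|(G\cup B)^-|\ge|G^-|+\theta_B|B\setminus G|.
$$
Adding finitely many balls $B_i\subset O$ in order of decreasing radius yields $|O^-|\ge\int\max_i\theta_{B_i}\mathbb I_{B_i}$. Exhaust the balls with rational center and radius. Monotone convergence gives $|O^-|\ge\int_O(1-s/R(z))_+^d\,dz$, so $|O\setminus O^-|\le\int_O\min\{1,ds/R(z)\}\,dz$. ∎

**Lemma 4 (Steep points).** *For $f\in\mathcal F$ and $s\ge\sqrt u>0$,*
$$
|\{|f-t|\le u,\ |\nabla f|>s\}|\le C(u/s)J(u).
$$

*Proof.* Put $g=t+2u-f$ and $H=\lambda I-\nabla^2f\succeq0$. On $\{g>0\}$ define $\zeta=(|\nabla f|^2+2\lambda g)^{1/2}$ and $X=\nabla f/\zeta$. Then $|X|\le1$ and $\nabla\zeta=-HX$, so
$$
\operatorname{div}X=\frac{d\lambda-\operatorname{tr}H+\langle HX,X\rangle}{\zeta}\le\frac{d\lambda}{\sqrt{2\lambda g}}.
$$
Take a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ that vanishes below $u/2$ and has $\chi'\ge1/(3u)$ on $[u,3u]$. The divergence of $\chi(g)X$ integrates to zero. Hence
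$$
\frac1{3u}\int_{|f-t|\le u}\frac{|\nabla f|^2}{\zeta}\le C\int_{g>u/2}g^{-1/2}\le CJ(u),
$$
where we used $|f-t|+u\le7g$ on $\{g>u/2\}$. On the set in the lemma, $\zeta^2\le(1+6\lambda)|\nabla f|^2$, so the integrand on the left is at least $cs$. ∎

Now define
$$
D_x(y)=\lambda|y|^2-f(x+y)+f(x)+\langle\nabla f(x),y\rangle .
$$
This function is convex, with $D_x(0)=0$ and $D_x(y)\ge\lambda|y|^2/2$. Let $V_u(x)$ be the largest volume of an ellipsoid on which $D_x\le u$. Convexity gives $V_{ku}\le k^dV_u$ for $k\ge1$.

**Lemma 5 (Points with only small neighborhoods).** *For $f\in\mathcal F$ and all $u,v>0$,*
$$
|\{|f-t|\le u,\ V_u\le v\}|\le C\,v\,u^{-(d-1)/2}J(u).
$$

*Proof.* The whole band $\{|f-t|\le u\}$ has volume at most $\sqrt{2u}\,J(u)$, so we may assume $v<u^{d/2}$. Put $s=u^{(d+1)/2}/v>\sqrt u$. Lemma 4 handles the points with $|\nabla f|>s$. It remains to bound
$$
G=\{|f-t|\le u,\ |\nabla f|\le s,\ V_u\le v\},
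$$
which we may assume is nonempty.

For $x,z\in\mathbb R^d$, write $x\sim z$ if $x$ minimizes $y\mapsto\lambda|y-z|^2-f(y)$ to within $u$. Let $\Gamma_x=\{z:x\sim z\}$ and $\Gamma^z=\{x:x\sim z\}$. With $z_x=x-\nabla f(x)/(2\lambda)$,
$$
\Gamma_x=\{z:\ 2\lambda\langle z-z_x,y\rangle\le D_x(y)+u\ \text{ for all }y\}.
$$
This is a convex body containing the ball of radius $\sqrt{u/(2\lambda)}$ about $z_x$. We shall count the pairs $x\sim z$ in two ways.

*Each $x\in G$ has many partners.* By John's theorem there is an ellipsoid $E\supset\Gamma_x-\Gamma_x$ with $|E|\le C|\Gamma_x|$. Suppose $D_x(y)>u$. Then $\theta u\le D_x(\theta y)+u$ for all real $\theta$. By the Hahn–Banach theorem, some $z\in\Gamma_x$ has $2\lambda\langle z-z_x,y\rangle=u$. It follows that $D_x\le u$ on $\frac u{4\lambda}E^\circ$. Since $V_u(x)\le v$, we get $|\Gamma_x|\ge cu^d/v$.

The part of $\Gamma_x$ within distance $s$ of $z_x$ also has volume at least $cu^d/v$. Indeed, either it is all of $\Gamma_x$, or it contains both a point at distance $s$ from $z_x$ and a ball of radius $c\sqrt u$ about $z_x$. In the latter case its volume is at least $csu^{(d-1)/2}=cu^d/v$. This part therefore contains a set $z_0+2E_0$, where $E_0$ is an ellipsoid with $|E_0|\ge cu^d/v$.

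*These partners are shared by few points.* Let $z\in z_0+E_0$, so that $z+E_0\subset\Gamma_x$. If $x'\sim z$ and $x\sim z'$, adding the two defining inequalities gives $\lambda\langle z'-z,x'-x\rangle\le u$. Hence $\Gamma^z\subset x+(u/\lambda)E_0^\circ$, and $|\Gamma^z|\le C_1v$. Also $|z-x|\le C_2s$. Thus $z$ belongs to the periodic set
$$
W=\{z:\operatorname{dist}(z,G)\le C_2s,\ |\Gamma^z|\le C_1v\}.
$$
Fubini's theorem and periodicity give, with the outer integrals taken over one period,
$$
c\frac{u^d}v|G|\le\int_G|\Gamma_x\cap W|\,dx=\int_W|\Gamma^z\cap G|\,dz\le C_1v|W|.
$$

*The set $W$ is small.* By (3), $f\le t+Cs^2$ on $W$. On the part of $W$ where $f\ge t-u$ we therefore have $|f-t|+u\le Cs^2$, so this part has volume at most $CsJ(u)$. By Lemma 3 with $t'=t-u$, the rest has volume at most
$$
Cs\int_{f<t-u}(t-u-f+s^2)^{-1/2}\le CsJ(u).
$$
Hence $|G|\le Cv^2u^{-d}sJ(u)=Cvu^{-(d-1)/2}J(u)$. ∎

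The families $\mathcal B_j$ have two properties. Let $\Sigma$ be a symmetric convex body.

**(N1)** If $\Sigma\subset\{|y|\le1/4\}$ and $|\Sigma|\ge Cv_j$, then $\Sigma$ contains a member of $\mathcal B_j$. Indeed, $\Sigma$ contains an ellipsoid $2^{1-j}E'$ with $|E'|=\omega_d$, and by maximality some $E\in\mathcal N$ lies in $2E'$.

**(N2)** If $|\Sigma|\le kv_j$ with $k\ge1$, then $\Sigma$ contains at most $Ck^{d^2}$ members of $\mathcal B_j$. To see this, map the outer John ellipsoid of $\Sigma$ to the unit ball. The members become images of the unit ball under positive definite matrices with eigenvalues in $[c/k,1]$. If two such matrices are within $c/k$ in operator norm, each ellipsoid lies in twice the other. So the matrices are $c/k$-separated, and the count follows by volume.

At a point $x$, put $b(B)=\operatorname{avg}_BD_x$ and $b_j=\min_{B\in\mathcal B_j}b(B)$. Then $\mathbb E\hat L_B(x)=f(x)-b(B)$. If $B\in\mathcal B_j$ then $B/2\in\mathcal B_{j+1}$, so convexity gives $b_{j+1}\le b_j/2$. Define
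$$
\rho(x)=\delta+\min_{2\le j\le j^*}\big(b_j+\sigma_j^2/\delta\big).
$$

**Lemma 6 (Pointwise error).** *For $f\in\mathcal F$ and $q\ge1$, we have $\mathbb E|\hat f(x)-f(x)|^q\le C_q\,\rho(x)^q$.*

*Proof.* We suppress $x$. For $B\in\mathcal B_j$ with $j\le j^*+1$, Bernstein's inequality gives $\mathbb P(|\hat L_B-\mathbb E\hat L_B|>z)\le Ce^{-cz/\sigma_j}$. In particular,
$$
\mathbb P(\hat M_j<f-b_j-z)\le Ce^{-cz/\sigma_j}.\tag{6}
$$
We claim that also
$$
\mathbb P(\hat M_j>f-b_j+z)\le Ce^{-cz/\sigma_j},\tag{7}
$$
provided there is a $u\ge\max\{b_j,2^{-d/2}\sigma_j\}$ such that $j\le3$ or $b_{j-2}\ge u$.

For $j\le3$ the family $\mathcal B_j$ has bounded size, and (7) is immediate. Otherwise let $\bar D(y)=(D_x(y)+D_x(-y))/2$ and $\Sigma=\{|y|\le1/4:\bar D(y)\le u/2\}$. This set contains no member of $\mathcal B_{j-2}$, so $|\Sigma|\le Cv_j$ by (N1). If $b(B)\le ku$ and $y\in B/2$, Jensen's inequality gives
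$$
\bar D(y)\le\operatorname{avg}_{y+B/2}\bar D\le2^dku .
$$
Hence $B\subset2^{d+2}k\Sigma$. By (N2), at most $Ck^{d^3}$ members of $\mathcal B_j$ have $b(B)\le ku$. Group the ellipsoids according to $(k-1)u\le b(B)-b_j<ku$. The probability in (7) is then at most $C\sum_{k\ge1}k^{d^3}e^{-c(z+(k-1)u)/\sigma_j}$, which proves the claim.

*Lower deviations.* For every $j\le j^*$ we have $\mathbb P(\hat U_j<f-z)\le Ce^{-cz/\sigma_j}$. If $b_j\le\sigma_j$, this follows from $\hat U_j\ge\hat M_{j+1}$ and (6). If $b_j>\sigma_j$, use $\hat U_j\ge2\hat M_{j+1}-\hat M_j$, apply (6) at $j+1$ and (7) at $j$ with $u=b_j$, and recall that $b_j\ge2b_{j+1}$. Since the $\sigma_j$ form a geometric sequence, for $z\ge\delta$,
$$
\mathbb P(\tilde f<f-z)\le C\sum_je^{-c(z/\sigma_j+\sigma_j/\delta)}\le Ce^{-c\sqrt{z/\delta}}.
$$

*Upper deviations.* Let $j\ge2$ be the first index with $b_j\le\rho$. It is no larger than the minimizer defining $\rho$. So $\sigma_j^2/\delta\le\rho$, and hence $\sigma_j\le\rho$. Apply (6) at $j$, and (7) at $j+1$ with $u=\rho$. Outside an event of probability $Ce^{-cz/\rho}$,
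$$
\tilde f\le\hat U_j+\rho\le f+2\rho+3z.
$$

Integrate the two tail bounds. Clipping does not increase the error, and breaking ties adds at most $\delta$. ∎

**Lemma 7 (Ranking).** *Let $f\in\mathcal F_\gamma$. Let $\hat f:\mathbb T\to[0,\bar f+1]$ be any function built from $S_1$ that takes each value on a null set. Put $e=|\hat f-f|$, $\tau=|f-t|$ and $T=\int e\,\mathbb I_{\{\tau\le2e\}}$. Then the detector based on (2) has false alarm probability at most $\alpha$ and risk at most $C(\mathbb ET+1/n)$.*

*Proof.* The detector accepts $\hat A=\{\hat f\ge\hat t\}$, where $\hat t$ is the $k$-th smallest value of $\hat f$ on $S_2$ and $k=\lfloor\alpha(m+1)\rfloor$. Thus $P(\hat A^c)$ has the Beta$(k,m+1-k)$ law. So $\xi=P(\hat A)-P(A)$ satisfies $0\le\mathbb E\xi\le1/m$ and $\mathbb E\xi^2\le C/m$. This proves the false alarm claim.

Put $\Delta=|\hat t-t|$. If $\hat t\le t$, let $G_1=A\setminus\hat A$ and $G_2=\hat A\setminus A$. Otherwise exchange the two definitions. On $G_1$ we have $e\ge\tau+\Delta$, so $\int_{G_1}\tau+\Delta|G_1|\le T$. Since $|P(G_2)-P(G_1)|=|\xi|$,
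$$
\Delta|G_2|\le C(T+\Delta|\xi|).
$$
On $G_2$ we have $\tau\le e+\Delta$, so $\int_{G_2}\tau\le2T+2\Delta|G_2|$. Hence $\mathcal L(\hat A)\le C(T+\Delta|\xi|)$.

Let $G_3$ be the set where $f$ lies strictly between $t$ and $(t+\hat t)/2$. We claim $|G_3|\ge c\Delta$. Both $A$ and $A^c$ have volume at least $c_0=\min\{\alpha,1-\alpha\}/\bar f$. If $|G_3|\ge c_0/2$, the claim follows from $\Delta\le C$. Otherwise clip $f$ to the interval with endpoints $t$ and $(t+\hat t)/2$. The clipped function takes each endpoint value on a set of volume at least $c_0/2$, and its gradient has $L^1$ norm at most $C|G_3|$. The $L^1$ Poincaré inequality on $\mathbb T$ gives the claim.

On $G_3\setminus G_2$ we have $e\ge\Delta/2\ge\tau$. Therefore
$$
c\Delta^2\le\Delta|G_2|+2T\le C(T+\Delta|\xi|).
$$
This gives $\Delta^2\le C(T+\xi^2)$, and so $\mathcal L(\hat A)\le C(T+\xi^2)$. Finally, $t(|\hat A|-|A|)=\mathcal L(\hat A)+\xi$ by (4), and $t\ge\beta$. ∎

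*Proof of the upper bound in Theorem 1.* Take $\delta=\delta_n$. Since $m\delta\ge1$, the choice $j=2$ shows that $\rho\le C$. We first check that
$$
u\ge\delta\ \text{ and }\ \rho(x)>4u\quad\Longrightarrow\quad V_u(x)\le\frac C{m\delta u}.\tag{8}
$$
Here $u\le C$, so the ellipsoid defining $V_u(x)$ has bounded diameter. Shrink it by a constant factor and apply (N1). This gives a $j$ with $b_j\le u$ and $v_j\ge cV_u(x)$. If $j\le j^*$, then $4u<2u+1/(m\delta v_j)$. If $j>j^*$, then $v_j<1/m$. Either case gives (8).

By Lemma 6 and Markov's inequality,
$$
\mathbb ET\le C\int\rho\min\{1,(\rho/\tau)^{d+1}\}\le C\sum_{k\ge0}2^{-k(d+1)}\int\rho\,\mathbb I_{\{\tau\le2^k\rho\}}.
$$
Consider the $k$-th integral. By the margin condition, the points with $\rho\le4\delta$ contribute at most $C2^k\delta^{1+\gamma}$. Next let $u=2^i\delta$ with $i\ge0$, and put $U=2^{k+3}u$. The contributing points with $4u<\rho\le8u$ satisfy $\tau\le U$ and, by (8), $V_U\le C2^{kd}/(m\delta u)$. By Lemma 5 they contribute at most $C2^{kd}(m\delta)^{-1}u^{-(d-1)/2}J(\delta)$. Summing over $i$ (here we use $d\ge2$) and over $k$ gives
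$$
\mathbb ET\le C\big(\delta^{1+\gamma}+n^{-1}\delta^{-(d+1)/2}\Pi(\delta)\big).
$$
By (5) this is $O(\delta_n^{1+\gamma})$, and Lemma 7 finishes the proof. ∎

*Proof of the upper bound in Theorem 2.* Let $f^{(r)}(x)$ be the average of $f$ over the ball of radius $r$ about $x$. By (3), $f^{(r)}-f\le\lambda r^2/2$. This difference integrates to zero, so $\int|f^{(r)}-f|\le\lambda r^2$.

Put $\sigma=(mr^d)^{-1/2}$ and suppose $\sigma\le1$. Let $\hat f$ be the normalized ball count from $S_1$, clipped and increased by $\sigma x_1$. Then $e\le|f^{(r)}-f|+\nu$, where $\nu\ge0$ and $\mathbb E\nu^3\le C\sigma^3$. Splitting according to which of the two terms is larger,
$$
\mathbb ET\le2\lambda r^2+C\int\sigma\min\{1,(\sigma/\tau)^2\}\le C(r^2+\sigma^{1+\gamma}).
$$
Take $r=n^{-(1+\gamma)/(d+4+d\gamma)}$ and apply Lemma 7. ∎

## 4 Examples: Densities That Force the Lower Bounds

Our examples have narrow, nearly flat ridges at the critical level. The valleys between the ridges keep the margin condition valid. The concavity of each ridge leaves room for perturbations that are thin in the direction across it.

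Put $a=\min\{\alpha,1-\alpha\}/10$ and $\kappa=\min\{\lambda/4,1-\beta,a\}$, and let $\delta$ be small. We build a function $g_0$ on the circle from two kinds of pieces. On an interval $[y_0,y_1]$:

- a *valley* is the function $-\kappa(y-y_0)(y_1-y)$;
- a *cap of slope $s$* is the function $s(y-y_0)(y_1-y)/(y_1-y_0)$.

In cyclic order, place a valley of length $a$, then $N$ small caps separated by valleys of lengths $l_1,\dots,l_{N-1}$, then a valley of length $L\in[2a,1-4a]$. Fill the rest of the circle with one large cap of slope $\kappa a$. Each small cap has width $w$ and slope $8\delta/w$. The parameters are

| | $N$ | $w$ | $l_i$ |
|---|---|---|---|
| $\gamma<1/2$ | $\lceil\delta^{\gamma-1/2}\rceil$ | $\sqrt\delta$ | $8\sqrt\delta/\kappa$ |
| $\gamma=1/2$ | $\lceil\frac14\log_2(1/\delta)\rceil$ | $\sqrt\delta/N$ | $a2^{-i}$ |
| $\gamma>1/2$ | $1$ | $8\delta^\gamma/(\kappa a)$ | none |

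In each case $N\asymp\Pi(\delta)$ and $Nw\asymp\delta^\gamma$. The small caps and the valleys between them have total length at most $2a$, so the large cap has length at least $a$. The slope of each cap is at most $\kappa$ times the length of either adjacent valley. Hence $g_0'$ never jumps upward.

At relative position $\theta\in[0,1]$ in a small cap, $g_0=8\delta\theta(1-\theta)$. Let $g$ be $g_0-\delta$ convolved with a smooth even probability kernel of sufficiently small support. Then $g''\le2\kappa$ and $|g-g_0+\delta|\le\delta/100$. Moreover, $g-g_0$ is constant on the range $\theta\in[0.05,0.95]$ of each small cap.

Divide the coordinates $x_2,\dots,x_d$ into cubes of side $1/\lceil\delta^{-1/2}\rceil$. Let $Q_k$ run over the products of the range $\theta\in[0.1,0.2]$ of a small cap with one of these cubes. Fix a smooth function $\Psi$, compactly supported in $(0,1)^d$, that is odd under $x_2\mapsto1-x_2$ and equals $1$ on $[1/4,3/4]\times Q'$ for some cube $Q'$. Let $\psi_k$ be $c_1\delta\Psi$, transported affinely to $Q_k$. For signs $\omega_k=\pm1$, put

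$$
f_\omega(x)=t+g(x_1)+\sum_k\omega_k\psi_k(x),\qquad t=1-\int g .
$$

**Lemma 8.** *For every sufficiently small constant $c_1\ge0$ and all small $\delta$, there is an $L$ such that every $f_\omega$ belongs to $\mathcal F_\gamma$ with level $t$.*

*Proof.* Each $\psi_k$ has integral zero, and $|f_\omega-1|\le\kappa$. So $f_\omega$ is a density bounded below by $\beta$. Outside the boxes its Hessian is at most $2\kappa I$. Inside $Q_k$,
$$
g''=-16\delta/w^2,\qquad \pm\nabla^2\psi_k\preceq Cc_1\operatorname{diag}(\delta/w^2,1,\dots,1).
$$
For small $c_1$ we thus have $f_\omega\in\mathcal F$, and also $|\psi_k|\le\delta/100$ and $|\partial_1\psi_k|\le\delta/w$.

We next bound the volume of $\{|f_\omega-t|\le u\}$, where we may assume $u\le1$.

Suppose $u\le\delta/4$. On this set $|g_0-\delta|\le0.27\delta$. In a small cap this forces $\theta\in[0.1,0.2]\cup[0.8,0.9]$, where $|\partial_1f_\omega|\ge3\delta/w$. In the large cap it confines $x_1$ to two intervals on which $|g'|\ge c$. The volume is therefore at most $C(Nw/\delta+1)u\le Cu^\gamma$.

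Suppose $u>\delta/4$. On the set we now have $|g_0|\le6u$. The small caps contribute at most $Nw\le Cu^\gamma$. The large cap and its two adjacent valleys contribute at most $Cu$. The other valleys contribute at most $C\sum_i\min\{l_i,u/l_i\}$. This sum is $O(\delta^\gamma)$ for $\gamma<1/2$ and $O(\sqrt u)$ for $\gamma=1/2$. So the margin condition holds, with a constant that depends only on $d,\lambda,\alpha,\beta,\gamma$.

Changing $\omega_k$ reflects the density inside $Q_k$, so $P(f_\omega<t)$ does not depend on $\omega$. It is continuous in $L$, because $\{f_\omega=t\}$ is null. At $L=2a$ it is at most $(1+a)(5a+O(\delta))<\alpha$. At $L=1-4a$ it is at least $1-4a(1+a)>\alpha$. Some intermediate $L$ gives exactly $\alpha$. ∎

*Proof of the lower bound in Theorem 1.* Fix a small $c_1>0$ and take $\delta=\delta_n$. In each box, $g$ vanishes at some $\theta\in(0.14,0.15)$, and $|g'|\le8\delta/w$. Hence
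$$
Q_k^*=\{x\in Q_k:\psi_k(x)=c_1\delta,\ |g(x_1)|\le c_1\delta/2\}
$$
has volume at least $c|Q_k|$. On $Q_k^*$, the function $f_\omega-t$ has sign $\omega_k$ and modulus at least $c_1\delta/2$.

If $\omega$ and $\omega'$ differ only at $k$, the Kullback–Leibler divergence between the two $n$-sample laws satisfies
$$
\mathrm{KL}\le\frac n\beta\int(f_\omega-f_{\omega'})^2\le Cn\delta^2w\,\delta^{(d-1)/2}\asymp\frac{n\delta^{\gamma+(d+3)/2}}{\Pi(\delta)}\le C,
$$
by (5). By the Bretagnolle–Huber inequality, the two error probabilities of any test between these laws sum to at least $e^{-\mathrm{KL}}/2\ge c$. For each $x\in Q_k^*$, the event $\{x\in\hat A\}$ is such a test. Integrating over $x$ and averaging over $\omega$, as in Assouad's lemma, gives
$$
\max_\omega\mathbb E_\omega\mathcal L(\hat A)\ge c\delta\sum_k|Q_k|\ge c\delta Nw\ge c\delta^{1+\gamma}.
$$
Now apply (4). ∎

*Proof of the lower bound in Theorem 2.* Use the density $f=t+g(x_1)$ given by $c_1=0$. Put $h=C_3\delta^{(1+\gamma)/2}$ and define $\delta$ by $nh^d\delta^2=c_2$. We will choose $C_3$ large and then $c_2$ small. The claimed rate is of order $\delta^{1+\gamma}$.

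For each $r\le r_0$ we construct sets $I_+,I_-$ of equal volume, defined by conditions on $x_1$, and a number $\tau_r$, such that
$$
\pm(f-t)\ge\tau_r\ \text{ on }I_\pm,\qquad\tau_r|I_+|\ge c\delta^{1+\gamma}.\tag{9}
$$

*Radii $h<r\le r_0$.* At each end of the large cap, let $y$ be the coordinate pointing into the cap. At the end adjoining the valley of length $a$,
$$
g=\kappa ay+O(y^2+\delta).
$$
At the other end,
$$
g=\kappa ay-\kappa(L-a)\max\{-y,0\}+O(y^2+\delta).
$$
Take $I_-=\{-2c_3r\le y\le-c_3r\}$ at the first end and $I_+=\{c_3r\le y\le2c_3r\}$ at the second. For $c_3\le1/4$, the average of $\max\{-y,0\}$ over an $r$-ball centered in $I_+$ is at least $cr$. Choose $c_3$ small, then $r_0$ small and $C_3$ large, noting that $\delta\le r/C_3$. Then (9) holds with $\tau_r=cr$, and the ball averages are in the wrong order:
$$
\inf_{I_-}f^{(r)}\ge\sup_{I_+}f^{(r)}+cr.\tag{10}
$$

*Radii $r\le h$.* Let $I_-$ and $I_+$ be the unions over the small caps of the ranges $\theta\in[0.05,0.1]$ and $\theta\in[0.4,0.45]$, respectively. Then (9) holds with $\tau_r=\delta/4$. Moreover,
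$$
|f^{(r)}-t|\le C\delta\quad\text{on }I_+\cup I_-.\tag{11}
$$
For $\gamma<1$ this is because $h=o(w)$. For $\gamma=1$ it is because $h=C_3\delta$ and $f$ is Lipschitz.

Define
$$
Z=\frac{|I_-\cap A_{r,K}|+|I_+\setminus A_{r,K}|}{|I_+|}.
$$
By (9), $\mathcal L(A_{r,K})\ge c\delta^{1+\gamma}Z$. Put $r_1=n^{-1/(4d+4)}$, which exceeds $h$.

For $r\ge r_1$, the gap in ball probabilities given by (10) is at least $cn^{-1/4}$. By the Vapnik–Chervonenkis inequality, with probability tending to one every ball of radius at most $r_0$ has empirical mass within $n^{-1/3}$ of its probability. On that event every count on $I_-$ exceeds every count on $I_+$. Thus $Z\ge1$ for all such $r$ and all $K$.

Now fix $r<r_1$ and $K$, and let the sample size be Poisson with mean $n$. For $x\in I_-$ and $x'\in I_+$,
$$
\mathbb P(x\in A_{r,K})+\mathbb P(x'\notin A_{r,K})\ge1/2.
$$
For $r>h$ this follows from (10) and the stochastic ordering of Poisson laws. For $r\le h$, (11) bounds the total variation distance between the two counts by $C\delta\sqrt{nr^d}\le C\sqrt{c_2}\le1/2$. Hence $\mathbb EZ\ge1/2$.

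Cut the $x_2$-circle into $2q$ equal strips, where $q=\lfloor1/(4r_1)\rfloor$. Then $Z$ is the average of the corresponding quantities for the strips. These lie in $[0,2]$, and those of equal parity are independent. Hoeffding's inequality gives $\mathbb P(Z<1/4)\le2e^{-cq}$. Conditioning on the sample size being $n$ multiplies this bound by at most $C\sqrt n$.

Take a union bound over $1\le K\le n$ and the positive multiples $r<r_1$ of $n^{-3}$. Other values of $K$ give $Z=1$. Changing $r$ by at most $n^{-3}$ alters $A_{r,K}$ only within $n$ spherical shells, of total volume $O(n^{-2})=o(\delta^{1+\gamma})$. This proves the bound for all $r\le r_0$ and all $K$.

Finally, with probability tending to one every ball of radius $r_0$ contains more than $cn+1$ training points. On that event the radius selected by K-LPE is at most $r_0$ whenever $K\le cn$. The risk bounds follow from (4). ∎

## 5 Conclusion

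Under the conditions of [1], the unavoidable loss of power is of order $\delta_n^{1+\gamma}$. It matches the rate for two-sided smoothness precisely when $\gamma<1/2$. Scores that count neighbors in Euclidean balls fall short by a power of $n$ for every $\gamma$, while selecting the shape and size of the neighborhood at each point attains the limit.

Our examples are also smooth densities on the ordinary cube, so the lower bound of Theorem 1 holds there unchanged. The upper bound is proved in the periodic setting and uses knowledge of $\lambda$ and $\gamma$. We leave open whether the optimal rate can be reached at the quadratic cost of K-LPE.

## References

[1] M. Zhao and V. Saligrama. Anomaly detection with score functions based on nearest neighbor graphs. *NIPS*, 2009. arXiv:0910.5461.

[2] W. Polonik. Measuring mass concentrations and estimating density contour clusters: an excess mass approach. *Ann. Statist.* 23, 1995.

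[3] P. Rigollet and R. Vert. Optimal rates for plug-in estimators of density level sets. *Bernoulli* 15, 2009.

[4] J. Lei, J. Robins and L. Wasserman. Distribution-free prediction sets. *J. Amer. Statist. Assoc.* 108, 2013.

[5] I. Ohn. Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909, 2026.

[6] A. B. Tsybakov. On nonparametric estimation of density level sets. *Ann. Statist.* 25, 1997.

[7] E. Mammen and A. B. Tsybakov. Smooth discrimination analysis. *Ann. Statist.* 27, 1999.

[8] C. Scott and R. Nowak. Learning minimum volume sets. *J. Mach. Learn. Res.* 7, 2006.

[9] J. Root, V. Saligrama and J. Qian. Learning minimum volume sets and anomaly detectors from KNN graphs. arXiv:1601.06105, 2016.

[10] X. Gu, L. Akoglu and A. Rinaldo. Statistical analysis of nearest neighbor methods for anomaly detection. arXiv:1907.03813, 2019.

[11] D. Donoho, I. Johnstone, G. Kerkyacharian and D. Picard. Density estimation by wavelet thresholding. *Ann. Statist.* 24, 1996.

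[12] T. T. Cai, M. Low and Y. Xia. Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41, 2013.

[13] L. Caffarelli and C. Gutiérrez. Real analysis related to the Monge–Ampère equation. *Trans. Amer. Math. Soc.* 348, 1996.

[14] S. Arya, G. da Fonseca and D. Mount. Polytope approximation and the Mahler volume. *SODA*, 2012.

[15] A. Chambolle, M. Morini and M. Ponsiglione. A nonlocal mean curvature flow and its semi-implicit time-discrete approximation. *SIAM J. Math. Anal.* 44, 2012.
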